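# Factoring third-order tensors into tensors of minimal rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n\times p$ tensor that is invertible under the t-product has CP rank at least $n$. When the rank is exactly $n$, the inverse can be read off from the CP decomposition. We ask how many of these minimal tensors must be multiplied together to obtain a given invertible tensor.

For all $n,p\ge2$, we show that a generic complex tensor requires exactly
$$m_0=\left\lceil\frac{(n+1)(p-1)}{n+p-1}\right\rceil$$
factors. More generally, we determine the dimension of the set of products of $m$ complex minimal tensors, and find that it agrees with the parameter count without exception. We also show that, for each $\delta>0$, every invertible real or complex tensor is a product of at most $(1+\delta)m_0+C_\delta$ minimal tensors over the same field, where $C_\delta$ depends only on $\delta$.

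*AMS classification:* 15A69, 15A23

*Keywords:* Multilinear algebra, t-product, tensor rank, tensor factorization

## 1. Introduction

There are two common ways to build a multiway array from simple pieces. The CANDECOMP/PARAFAC (CP) model adds rank-1 tensors, while the t-product of Kilmer and Martin [6] multiplies tensors as one multiplies matrices. Section 3.4 of [6] connects the two. It expresses the t-product in terms of CP factors, gives an explicit inverse when the first two factor matrices are square, and considers splitting a tensor into two factors of no larger rank.

This suggests a question. *How many factors are needed to write an invertible tensor as a t-product of tensors of the smallest possible CP rank?* We call this number the length of the tensor. It is a multiplicative counterpart of tensor rank.

Similar questions have been studied for a single matrix. Ye and Lim [11] treat Toeplitz factors, Huhtanen and Perämäki [4] treat circulant and diagonal factors, and Ju and Kim [5] develop a general notion of factorization length. The count of $n+1$ diagonal layers between fixed matrices is familiar in programmable optics [8]. For a tensor, $p$ matrices must be factored at once with the same dense factors, and those factors are themselves unknown.

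In the Fourier domain, our products are the square case of the ParaTuck-$L$ model (see [1]). For two layers, Harshman and Lundy [3] proved a uniqueness theorem and Usevich [10] gave an algebraic algorithm. We are not aware of an earlier determination of the number of layers that a generic tensor needs. Counting parameters gives only a lower bound, and for CP rank that bound can fail to be attained, as it does for $3\times3\times3$ tensors [7,9].

Our first result is that, for the generic complex length, the bound is attained for all $n,p\ge2$. Our second is that the worst case, even over the reals, is asymptotically no worse as $n,p\to\infty$. For example, a generic complex $n\times n\times n$ tensor with $n\ge3$ has length $\lfloor n/2\rfloor+1$, and every invertible real one has length at most $(\frac12+o(1))n$.

Section 2 fixes notation and gives the parameter count. Section 3 computes the rank of a linearized problem by a coloring argument, which adapts Draisma's tropical method for secant varieties [2]. The factorization theorems are in Section 4. Section 5 interprets them for multichannel filters, and Section 6 lists open problems.

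## 2. Tensor background and notation

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $n,p\ge2$, and put $q=p-1$. For $\mathcal A\in\mathbb F^{n\times n\times p}$, let $\hat A_k$, $k\in\mathbb Z_p$, be the frontal slices obtained by applying the discrete Fourier transform along the tubes.

**Fact 1** ([6, Section 3]). The Fourier slices of $\mathcal A*\mathcal B$ are $\hat A_k\hat B_k$. Hence $\mathcal A$ is invertible exactly when every $\hat A_k$ is.

For $K=-K\subseteq\mathbb Z_p$, an *$\mathbb F$-family* is a family $(Z_k)_{k\in K}$ of complex matrices, required to satisfy $Z_{-k}=\overline{Z_k}$ when $\mathbb F=\mathbb R$. Tensors over $\mathbb F$ correspond to $\mathbb F$-families on $\mathbb Z_p$. The $\mathbb R$-families are a real form of the space of $\mathbb C$-families, so they are Zariski dense in it. A property is *generic* if it holds on a nonempty Zariski open set.

### 2.1. Minimal tensors

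If $\mathcal A=\sum_{i=1}^r u^{(i)}\circ v^{(i)}\circ w^{(i)}$, then $\hat A_k=U\operatorname{diag}(\hat w^{(1)}_k,\dots,\hat w^{(r)}_k)V^T$. An invertible tensor therefore has CP rank at least $n$.

**Definition 2.1.** An invertible tensor is *minimal* over $\mathbb F$ if its CP rank over $\mathbb F$ is $n$. The *length* $\ell_{\mathbb F}(\mathcal A)$ is the least $m\ge1$ such that $\mathcal A$ is a t-product of $m$ such tensors.

The identity tensor is minimal. Thus $\ell_{\mathbb F}(\mathcal A)\le m$ if and only if
$$\hat A_k=M_0D_{1k}M_1D_{2k}\cdots D_{mk}M_m\qquad(k\in\mathbb Z_p),\tag{2.1}$$
where $M_i\in GL_n(\mathbb F)$ and each $(D_{lk})_k$ is an $\mathbb F$-family of invertible diagonal matrices. Multiplying all slices by one matrix in $GL_n(\mathbb F)$ preserves length.

### 2.2. A parameter count

Let $P_m$ be the set of complex tensors of length at most $m$. By (2.1), it is irreducible and constructible.

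**Lemma 2.2.** $\dim P_m\le n^2+q+m(n-1)(n+q)$.

**Proof.** Absorb $D_{l0}$ into $M_l$, so that $D_{l0}=I$, and put $V_l=M_l\cdots M_m$. After extracting scalars,
$$\hat A_k=\sigma_k\hat A_0\prod_{l=1}^mV_l^{-1}D_{lk}V_l\qquad(k\ne0),$$
where each $D_{lk}$ has first entry 1. The right side is unchanged by scaling the rows of $V_l$. So each $l$ contributes $n(n-1)+q(n-1)$ parameters, while $\hat A_0$ and the $\sigma_k$ contribute $n^2+q$. □

This bound is at least $n^2p$ exactly when $m(n+q)\ge(n+1)q$, that is, when $m\ge m_0$.

## 3. The first-order problem

### 3.1. Linearization

Let $E$ be the set of *edges* $e=(a,b)$, $a\ne b$, on the vertices $1,\dots,n$. Put $\partial_v(e)=\delta_{vb}-\delta_{va}$. A *circulation* is a function $f$ on $E$ with $\sum_e\partial_v(e)f(e)=0$ for all $v$. Removing leaves one at a time gives the following.

**Fact 2.** A circulation supported on a forest is zero.

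We call $i\in\{0,\dots,m\}$ a *color*, and an *inner* color if $0<i<m$. Given invertible matrices $T_{ik}=\operatorname{diag}(t_{ik}(v))$ and scalars $x_{ie}$, set
$$t_{ik}^{e}=\frac{t_{ik}(b)}{t_{ik}(a)},\qquad y_{ek}=\sum_i x_{ie}t_{ik}^e.\tag{3.1}$$
We associate an unknown $\lambda_{ek}$ with each *cell* $(e,k)\in E\times\mathbb Z_p$ and consider the linear forms
$$R_{ie}=\sum_kt_{ik}^e\lambda_{ek}\quad(\text{all }i),\qquad C_{jkv}=\sum_e\partial_v(e)\,x_{je}t_{jk}^e\lambda_{ek}\quad(j\text{ inner}).\tag{3.2}$$
These are the derivatives of $\sum\lambda_{ek}y_{ek}$ with respect to $x_{ie}$ and $\log t_{jk}(v)$.

**Lemma 3.1.** *If the forms (3.2) have generic rank $r$, then $\dim P_m\ge np+r$.*

**Proof.** Replacing $T_{ik}$ by $T_{ik}T_{mk}^{-1}$ only rescales the unknowns, so we may take $T_{mk}=I$. In (2.1), put $D_{lk}=T_{l-1,k}T_{lk}^{-1}$ and $M_i=I+\varepsilon X_i$, where $X_i$ has zero diagonal and off-diagonal entries $x_{ie}$. Then
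$$\hat A_k=T_{0k}\prod_{i=0}^mT_{ik}^{-1}M_iT_{ik}=T_{0k}\bigl(I+\varepsilon Y_k+O(\varepsilon^2)\bigr),$$
where $Y_k$ has zero diagonal and off-diagonal entries $y_{ek}$.

Divide the off-diagonal entries of $\hat A_k$ by $\varepsilon$. The resulting map is polynomial in $\varepsilon$, and at $\varepsilon=0$ it equals $(T_{0k},T_{0k}Y_k)_k$. Its Jacobian there is block triangular, with generic rank $np+r$. The rank is at least as large for small $\varepsilon\ne0$. □

For the rest of this section, assume
$$1\le m\le n,\qquad d:=q-m\ge1,\qquad N:=\min\{nd,\,(m-1)q\}.$$
Thus $p=m+1+d$. We will show that the generic rank of (3.2) is at least
$$(n-1)\bigl((m+1)n+N\bigr).\tag{3.3}$$

### 3.2. Colorings

After $R_{ie}$ is multiplied by $x_{ie}$, the forms of color $i$ have coefficient matrix $B_iW_i$, where $B_i$ is constant and $W_i=\operatorname{diag}(x_{ie}t_{ik}^e)$. The next lemma applies to any system of this shape, on any set of edges.

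A *coloring* gives each edge $e$ a map $c_e$ from a subset of $\mathbb Z_p$ to the colors. A *rearrangement* of $c_e$ is a map on the same subset that uses each color as often as $c_e$ does. Given real weights $\theta_{ik}(v)$, the *gain* of color $i$ at the cell $((a,b),k)$ is $\theta_{ik}(b)-\theta_{ik}(a)$. The *score* of $c_e$ is the sum of its gains.

**Lemma 3.2.** *Suppose a coloring satisfies the following conditions.*

*(a) For each $i$, the columns of $B_i$ at the cells of color $i$ are linearly independent.*

*(b) For some $\theta$, every $c_e$ has a strictly higher score than each of its other rearrangements.*

*Then the generic rank of the system is at least the number of colored cells.*

**Proof.** For each $i$, choose rows of $B_i$ that form a nonsingular square matrix on the cells of color $i$. Consider the minor of the system on all chosen rows and all colored cells. Laplace expansion writes it as a sum, over recolorings $c'$ of these cells, of constant multiples of
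$$\prod_{(e,k)}x_{c'_e(k),e}\;t_{c'_e(k),k}^e.$$
The constant for $c$ is nonzero. Suppose $c'$ gives the same monomial as $c$. The exponents of $x$ show that each $c'_e$ is a rearrangement of $c_e$. The exponents of $t$ show that the total scores agree. By (b), $c'=c$, so this monomial does not cancel. □

**Lemma 3.3.** *Let $G$ be a finite set and let the sets $Z_i$ be pairwise disjoint. If the nonnegative integers $\mu_i$ satisfy $\sum\mu_i\le|G|$ and $\mu_i\le|G\setminus Z_i|$, then there are pairwise disjoint sets $S_i\subseteq G\setminus Z_i$ with $|S_i|=\mu_i$.*

**Proof.** Apply Hall's marriage theorem to $\mu_i$ copies of each $G\setminus Z_i$. Any two of these sets with different indices have union $G$. □

Opposite edges have opposite gains, so they cannot be colored independently. We deal with this in two ways, according to the size of $d$.

### 3.3. Few slices

**Lemma 3.4.** *If $d<m$, the generic rank of (3.2) is at least (3.3).*

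**Proof.** *Step 1: arcs.* Regard $\mathbb Z_p$ as a cycle. To each $u\in\{0,\dots,N-1\}$ assign the vertex $r=\lfloor u/d\rfloor+1$, the inner color $j=\lfloor u/q\rfloor+1$, and the *link* $\{u+2j,\,u+2j+1\}\subset\mathbb Z_p$. Let $S_{jr}$ be the union of the links with color $j$ and vertex $r$, so that $S_{0r}=S_{mr}=\emptyset$. Call $j$ *heavy* at $r$ if $S_{jr}\ne\emptyset$, and *light* otherwise. Put $G_r=\mathbb Z_p\setminus\bigcup_jS_{jr}$. We need three properties.

(i) The links of one color are consecutive and number at most $p-1$, so they form a path. The nonempty $S_{jr}$ are successive arcs of this path, each with at most $d+1$ points. Hence $S_{jr}\cap S_{ja}=\emptyset$ if $|r-a|\ge2$. If $|r-a|=1$, at most one pair $(j,k)$ has $k\in S_{jr}\cap S_{ja}$.

(ii) Since $d<q$, at most two colors are heavy at $r$. If there are two, one point is skipped between their arcs, and the arcs together with that point occupy at most $d+3$ points. In this case $m\ge3$ and $p\ge d+4$, so the arcs are separated on both sides. In all cases $|G_r|$ is at least the number of light colors, which is at least two.

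(iii) If $i$ is light at $r$, then $G_r\not\subseteq S_{ia}$ for every $a$.

Suppose (iii) fails. The complement of $S_{ia}$ is then an arc of at least $m\ge d+1$ points, and by (ii) it lies in a single $S_{jr}$ with $j\ne i$. This forces $d=m-1$ and $p=2d+2$, and $S_{ia}$ and $S_{jr}$ are complementary arcs of $d+1$ points. Since there are two inner colors, $d\ge2$.

Now any arc $S_{jr}$ with $d+1$ points satisfies
$$(j-1)(2d+1)\le(r-1)d,\qquad rd\le j(2d+1),\qquad1\le j\le d.$$
Hence $r=2j$, or $(j,r)=(1,1)$, or $(j,r)=(d,2d+1)$. Its first point $(r-1)d+2j$ is respectively $d+2$, $2$ or $0$ modulo $2d+2$. No two of these differ by $d+1$, which is a contradiction.

*Step 2: the coloring.* On $e=(a,r)$, give each color $j$ that is heavy at $r$ the set $S_{jr}$. Give each light color $i$ one point of $G_r\setminus S_{ia}$, using distinct points. This is possible by (ii), (iii) and Lemma 3.3.

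For consecutive vertices, first color $\bar e=(r+1,r)$. Then color $e=(r,r+1)$ using the larger forbidden sets $Z_i=c_{\bar e}^{-1}(i)$. Each $Z_i$ is either $S_{ir}$ or a single point, so Lemma 3.3 still applies. If $c_e(k)=c_{\bar e}(k)=i$, then $i$ is heavy at both vertices and $k\in S_{ir}\cap S_{i,r+1}$. By (i), $c_e$ and $c_{\bar e}$ agree at no more than one point.

*Step 3: condition (b).* Put $\theta^0_{ik}(v)=\mathbf 1[k\in S_{iv}]$. On $e=(a,r)$, the color $c_e(k)$ has the largest $\theta^0$-gain at every colored point $k$. If $|a-r|\ge2$, then by (i) color $j$ is the only best color on $S_{jr}$. So every best rearrangement on such an edge leaves the heavy colors in place.

Define $\theta^1$ by $\theta^1_{ik}(1)=0$ and
$$\theta^1_{ik}(r+1)-\theta^1_{ik}(r)=\mathbf 1[c_{(r,r+1)}(k)=i]-\mathbf 1[c_{(r+1,r)}(k)=i].$$
If $|a-r|=1$, then $c_e(k)$ has the largest $\theta^1$-gain at every colored point, and strictly so at all but at most one. A different rearrangement differs at two or more points, so $c_e$ is the unique best one.

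Let $\theta$ be a sufficiently small generic perturbation of $\theta^0+\eta\theta^1$, where $\eta>0$ is small. Every edge now has a unique best rearrangement, and it leaves the heavy colors in place. Replace $c_e$ by it. Then (b) holds.

*Step 4: condition (a).* Let $\lambda$ be supported on the cells of color $j$, with $B_j\lambda=0$. Then $\lambda$ sums to zero on each edge, so it vanishes on the edges where $j$ has a single cell. This settles the colors $0$ and $m$.

For inner $j$, each $\lambda_{\cdot k}$ is also a circulation. If $\lambda\ne0$, let $r$ be the least head of an edge in its support. All but at most one of the points $k\in S_{jr}$ lie in no $S_{jr'}$ with $r'>r$. For those $k$, the circulation is supported on the star with head $r$, so it vanishes by Fact 2. The edge sums then force the remaining entry on each $(a,r)$ to vanish, contradicting the choice of $r$.

Finally, the edge $(a,r)$ has $m+1$ colored cells, plus one for each link with vertex $r$. The total is (3.3), and Lemma 3.2 applies. □

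### 3.4. Many slices

**Lemma 3.5.** *If $d\ge m$, the generic rank of (3.2) is at least (3.3).*

**Proof.** We degenerate the system into $n-1$ blocks and color each block separately.

*Step 1: blocks.* Put $s=n+1-m$ and name the vertices $o,v_1,\dots,v_{m-1},w_1,\dots,w_{s-1}$. The sets
$$E_b=\{(b,v):v\ne b\}\cup\{(o,b)\},\qquad b\ne o,$$
partition $E$ into blocks of $n$ edges. In $E_b$, the *private* edge $f_j$ of the inner color $j$ is $(b,v_j)$ if $b\ne v_j$, and $(o,b)$ if $b=v_j$. List the other, *shared*, edges $e_1,\dots,e_s$ in the order
$$\begin{aligned}&(b,o),(b,w_1),\dots,(b,w_{s-1})&&\text{if }b=v_l,\\&(b,w_1),\dots,(b,w_{l-1}),(b,o),(o,b),(b,w_{l+1}),\dots,(b,w_{s-1})&&\text{if }b=w_l.\end{aligned}$$

In each block, put $d$ tokens of color $j$ on $f_j$. Then line up $m$ further tokens of each inner color, one color after another. Use increasing order of colors, except that $l$ goes first when $b=v_l$. Fill $e_1,e_2,\dots$ in turn with $d$ tokens each, until tokens or edges run out.

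Let $z_{je}$ be the number of tokens of color $j$ on $e$, and call $j$ *heavy* on $e$ if $z_{je}>0$. Each block holds
$$(m-1)d+\min\{sd,\,m(m-1)\}=N$$
tokens. Since $m\le d$, a color is heavy on at most two shared edges of a block, and these are consecutive.

*Step 2: decoupling.* Let $H_j$ be the directed graph of edges that avoid $o$ and on which $j$ is heavy. We claim that $H_j$ is acyclic. No edge of $H_j$ leaves $v_j$, and none enters $v_l$ for $l\ne j$. So a cycle could use only the vertices $w_l$.

In all the blocks $E_{w_l}$, color $j$ is heavy at the same shared positions, which lie in some set $\{\pi,\pi+1\}$. An edge $(w_l,w_{l'})$ has position $l'$ if $l'<l$, and position $l'+1$ if $l'>l$. If it belongs to $H_j$, then $\pi\le l'<l$ or $l<l'\le\pi$. The distance to $\pi$ therefore strictly decreases, which proves the claim.

Choose integers $\gamma_j(b)$ that strictly decrease along the edges of $H_j$. For $e\in E_b$, replace $x_{je}$ by $\varepsilon^{\gamma_j(b)}x_{je}$ if $z_{je}>0$, and by $0$ otherwise. The forms $R_{ie}$ are unchanged. As $\varepsilon\to0$,
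$$\varepsilon^{-\gamma_j(b)}C_{jkb}\longrightarrow\sum_{e\in E_b,\ z_{je}>0}\partial_b(e)\,x_{je}t_{jk}^e\lambda_{ek}\qquad(b\ne o).\tag{3.4}$$
The system consisting of the $R_{ie}$ and these limits is block diagonal, and rank cannot increase in a limit. It is therefore enough to show that each block has generic rank at least $(m+1)n+N$. These are finitely many generic conditions, so we may use different weights in different blocks.

*Step 3: the coloring.* Fix $b$. We give color $i$ exactly $1+z_{ie}$ points on $e\in E_b$, where $z_{0e}=z_{me}=0$. This uses at most $p$ points on each edge, and $(m+1)n+N$ cells in all.

On two consecutive shared edges, one color needs at most $m+2\le p$ points in total. By Lemma 3.3, we can color $e_1,e_2,\dots$ in turn so that consecutive edges agree nowhere.

For each inner $j$, take its sets on the shared edges where it is heavy. They are disjoint. Delete one point from each, and call the union of what remains $Y_j$. Then $|Y_j|\le m$. On $f_j$, give color $j$ to $d+1=p-m$ points outside $Y_j$, and give the other $m$ colors one point each.

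*Step 4: condition (a).* Let $\lambda$ be supported on the cells of color $j$ and annihilated by the constant matrix of that color. The edge sums make it vanish on edges where $j$ is not heavy. The equations coming from (3.4) then make it vanish at all points of $Y_j$. The edge sums remove the one remaining cell on each shared edge. Finally, (3.4) removes the cells of $f_j$.

*Step 5: condition (b).* The maps $c_{(b,o)}$ and $c_{(o,b)}$ agree at no more than one point. Indeed, if $b=w_l$, these are consecutive shared edges. If $b=v_l$, then $|Y_l|=m$ and $c_{(o,b)}$ equals $l$ exactly off $Y_l$, while $c_{(b,o)}$ equals $l$ on $Y_l$ and at just one other point.

Now put $\theta_{ik}(b)=0$ and
$$\theta_{ik}(v)=\mathbf 1[c_{(b,v)}(k)=i]\quad(v\ne b,o),\qquad\theta_{ik}(o)=\mathbf 1[c_{(b,o)}(k)=i]-\mathbf 1[c_{(o,b)}(k)=i].$$
On each edge of $E_b$, the chosen color is best at every colored point, and strictly best at all but at most one. This gives (b), and Lemma 3.2 applies. □

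## 4. Product decompositions into minimal tensors

### 4.1. Generic tensors

We first record a bound that does not depend on $p$.

**Lemma 4.1.** *Every invertible complex tensor satisfies $\ell_{\mathbb C}(\mathcal A)\le n+1$.*

**Proof.** Take $m=n+1$ and a single slice. For $1\le j\le n$, let $x_j$ be the indicator of the edges with head $j$, and put $x_0=x_m=0$. By Fact 2, the equations $C_{jkv}=0$ alone force $\lambda=0$. The proof of Lemma 3.1, with $x$ held fixed, gives matrices $M_i$ for which $(D_l)\mapsto M_0D_1M_1\cdots D_mM_m$ has Jacobian rank $n^2$ somewhere. Its image contains a nonempty Zariski open set $\Omega$. For a generic matrix $G$, all the $G\hat A_k$ lie in $\Omega$. □

**Theorem 4.2.** *For all $n,p\ge2$ and $m\ge1$,*
$$\dim P_m=\min\bigl\{n^2p,\ \ n^2+p-1+m(n-1)(n+p-1)\bigr\}.$$
*In particular, a generic complex $n\times n\times p$ tensor has length exactly $m_0$.*

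**Proof.** The upper bound follows from Lemma 2.2. If $m>n$, Lemma 4.1 gives $\dim P_m=n^2p$.

If $m\ge q$, take a generic tensor and normalize it so that $\hat A_0=I$. Each other slice is diagonalizable, so the tensor having that slice and identity slices elsewhere is minimal. The product of these $q$ tensors is $\mathcal A$, and again $\dim P_m=n^2p$.

In the remaining cases, Lemmas 3.1, 3.4 and 3.5 give
$$\dim P_m\ge np+(n-1)\bigl((m+1)n+N\bigr).$$
The right side equals $n^2p$ if $N=nd$, and $n^2+q+m(n-1)(n+q)$ if $N=(m-1)q$. The last assertion follows because a constructible set of full dimension contains a nonempty Zariski open set. □

For example, when $n=3$ the generic length is $1$ for $p=2$, $2$ for $p=3,4$, $3$ for $5\le p\le10$, and $4$ for $p\ge11$.

**Corollary 4.3.** *The real tensors with $\ell_{\mathbb R}<m_0$ lie in a proper algebraic subset, and those with $\ell_{\mathbb R}=m_0$ contain a nonempty open set. If $p\ge n^2+2$, the generic and maximum complex lengths both equal $n+1$.*

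**Proof.** The first claim follows from $\ell_{\mathbb R}\ge\ell_{\mathbb C}$. For $m=m_0$, the map (2.1) is generically a submersion. By Zariski density it is a submersion at some real choice of parameters, so its real image has interior points. Finally, $m_0=n+1$ exactly when $q>n^2$, and Lemma 4.1 applies. □

### 4.2. Arbitrary tensors

A dimension count says nothing about special tensors, and over $\mathbb R$ it may miss whole open sets. To reach every tensor we pass to triangular factors, for which a local solution can be rescaled to a global one.

Let $E^+=\{(a,b):a<b\}$ and $K=-K\subseteq\mathbb Z_p$. Consider the map $y$ of (3.1) on $E^+\times K$, with colors $1,\dots,\nu$, scalars $x_{ie}\in\mathbb F$, and $\mathbb F$-families $(T_{ik})_k$.

**Definition 4.4.** We say that $\nu$ *suffices for $K$* if $y$ has a zero at which it is a submersion.

The submersion condition says that the forms (3.2) on $E^+\times K$, with every color now treated as inner, vanish together only at $\lambda=0$. Any $\nu\ge|K|$ suffices: take $x=0$ and $T$ generic, and use the forms $R_{ie}$ alone.

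**Lemma 4.5.** *Let $\mathbb Z_p$ be the disjoint union of $K_1=-K_1$ and $K_2=-K_2$. If $\nu$ suffices for both sets, then $\ell_{\mathbb F}(\mathcal A)\le2\nu+1$ for every invertible $\mathcal A$ over $\mathbb F$.*

**Proof.** For $K=K_1$ or $K_2$, and unit upper triangular matrices $U_i$ over $\mathbb F$, put
$$\Phi(U,T)=\Bigl(\prod_{i=1}^\nu T_{ik}^{-1}U_iT_{ik}\Bigr)_{k\in K}.$$
With $U_i=I+\varepsilon X_i$, the map $(\Phi-I)/\varepsilon$ is polynomial in $\varepsilon$ and equals $y$ at $\varepsilon=0$. By the implicit function theorem, $\Phi$ takes the value $I$ at a point where it is a submersion. The same then holds for all nearby values.

Let $\Theta=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$, with $\varepsilon$ real. Conjugating every $U_i$ by $\Theta$ conjugates the value of $\Phi$. Also $\Theta^{-1}U\Theta\to I$ as $\varepsilon\to0$, for every unit upper triangular $U$. Hence *every* unit upper triangular $\mathbb F$-family is attained at a point where $\Phi$ is a submersion. Reversing the order of the coordinates gives the same conclusion for lower triangular families.

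Next we let one constant matrix act as a lower triangular factor on some slices and as an upper triangular factor on the others. For unit lower and upper triangular $L_i,U_i$, $1\le i\le2\nu$, put
$$M_i=\Theta^{-1}U_i\Theta+\Theta L_i\Theta^{-1}-I.$$
The matrices $\Theta^{-1}M_i\Theta$ and $\Theta M_i\Theta^{-1}$ are polynomial in $\varepsilon$, with constant terms $L_i$ and $U_i$ respectively. Let $\sigma_{ik}=1$ if $i\le\nu$ and $k\in K_1$, or if $i>\nu$ and $k\in K_2$. Otherwise let $\sigma_{ik}=-1$. For an $\mathbb F$-family of invertible diagonal matrices $\Delta_k$, define
$$Z_{ik}=T_{ik}^{-1}\Theta^{-\sigma_{ik}}M_i\Theta^{\sigma_{ik}}T_{ik},\qquad\Psi_\varepsilon=\bigl(Z_{1k}\cdots Z_{\nu k}\,\Delta_k\,Z_{\nu+1,k}\cdots Z_{2\nu,k}\bigr)_k.$$
At $\varepsilon=0$, the slices have the form lower–diagonal–upper on $K_1$ and upper–diagonal–lower on $K_2$. The four triangular families are copies of $\Phi$ in disjoint sets of variables.

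After multiplying $\mathcal A$ by a generic matrix over $\mathbb F$, we may assume that all leading and trailing principal minors of its Fourier slices are nonzero. The two triangular factorizations then exist, are unique, and give local coordinates. So $\Psi_0$ takes the value $(\hat A_k)$ at a point where it is a submersion. Hence $\Psi_\varepsilon$ also takes this value for some small $\varepsilon\ne0$. This is a factorization (2.1) with $2\nu+1$ diagonal families. □

**Lemma 4.6.** *Let $h\ge2$ be even, let $g>1$ satisfy $g\equiv1\pmod{h!}$, and let $\mu$ be an integer with $1\le\mu\le h/2$. If $n\le gh$ and*
$$(g-1)\mu\ge|K|\,(1-2\mu/h),$$
*then $g\mu+g+1$ suffices for $K$.*

**Proof.** Deleting vertices preserves the property in Definition 4.4, so take the vertex set to be $\{1,\dots,h\}\times\mathbb Z_g$. Call the first coordinate the *level*. A *line* of slope $\sigma\in\mathbb Z_g$ is a set $\{(\alpha,\beta+\sigma\alpha):1\le\alpha\le h\}$. The lines of one slope partition the vertices. Two vertices on different levels lie on exactly one line, since the difference of their levels is invertible modulo $g$.

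We use three kinds of colors.

- For each slope, take $\mu$ colors $i$. Their $x_i$ are supported on edges within lines of that slope, and each $t_{ik}$ is constant on every such line. Subject to this, the parameters are generic.
- For each $\beta\in\mathbb Z_g$, take one color with $T=I$. Its $x$ is the indicator of the forest joining each $(\alpha,\beta)$ to the other vertices on its level.
- Take one last color with $T=I$, whose $x$ is minus the sum of all the others.

Since $t_{ik}^e=1$ whenever $x_{ie}\ne0$, we have $y=0$. Suppose the forms (3.2) vanish at $\lambda$. By Fact 2, the colors of the second kind force $\lambda=0$ on edges within a level. It remains to treat the edges of each line $\Lambda$. Each line imposes a Zariski open condition, so it is enough to find complex parameters that work for that line alone.

By Walecki's classical decomposition, the complete graph on $\Lambda$ splits into $h/2$ Hamiltonian paths. Consider the equations $C_{jkv}=0$, $v\in\Lambda$, for the $\mu$ colors with the slope of $\Lambda$. They involve only edges of $\Lambda$, and their coefficients do not depend on $T$. For generic $x$, they have no nonzero solution supported on any $\mu$ of the paths. To see this, specialize the $x_j$ to the indicators of those paths and use Fact 2.

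Assign $h/2-\mu$ paths to each $k\in K$, taking the paths in cyclic order. Form the bipartite graph joining $k$ to every edge of its assigned paths. In this graph each edge of $\Lambda$ has degree at most $\lceil|K|(1-2\mu/h)\rceil\le(g-1)\mu$, and each $k$ has degree at most $\binom h2\le g-1$. By König's edge-coloring theorem, the graph is a union of $(g-1)\mu$ matchings.

Give one matching to each color $i$ of another slope. For these colors the values $t_{ik}(v)$, $v\in\Lambda$, are unconstrained. Put $t_{ik}(v)=\tau^{\partial_v(e)}$ if $k$ is matched to $e$, and $t_{ik}(v)=1$ if $k$ is unmatched. If $e$ is matched to $k$, then $t_{ik}^e=\tau^2$, while $t_{ik'}^e=O(\tau)$ for $k'\ne k$. Thus $\tau^{-2}R_{ie}\to\lambda_{ek}$ as $\tau\to\infty$.

The limiting equations confine each $\lambda_{\cdot k}$ to $\mu$ paths of $\Lambda$, and so force it to vanish on $\Lambda$. The system on $\Lambda$ therefore has full rank for large $\tau$. □

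**Theorem 4.7.** *For every $\delta>0$ there is a constant $C_\delta$ such that, for $\mathbb F=\mathbb R$ or $\mathbb C$, all $n,p\ge2$, and every invertible $\mathcal A\in\mathbb F^{n\times n\times p}$,*
$$\ell_{\mathbb F}(\mathcal A)\le(1+\delta)m_0+C_\delta.$$

**Proof.** Assume $\delta\le1$ and put $\rho=np/(n+p)$, so that $\rho\le m_0+1$. Split $\mathbb Z_p$ into two sets closed under negation, the larger of size $\kappa\le p/2+1$.

If $p\le\delta n$, apply Lemma 4.5 with $\nu=\kappa$. This gives $\ell_{\mathbb F}(\mathcal A)\le p+3\le(1+\delta)\rho+3$.

Otherwise $\rho\ge\delta n/2$. Fix an even $h\ge8/\delta^2$. Let $g-1$ be the least multiple of $h!$ with $(g-1)h\ge n$, and put $\mu=\lceil h\kappa/(n+2\kappa)\rceil$. The hypotheses of Lemma 4.6 hold for both sets, and $g=n/h+O_h(1)$. By Lemma 4.5,
$$\ell_{\mathbb F}(\mathcal A)\le2g\mu+2g+3\le\frac{2n\kappa}{n+2\kappa}+\frac{4n}{h}+O_h(1).$$
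The first term is at most $\rho+2$, and the second is at most $\delta\rho$. □

Together with Theorem 4.2 and Corollary 4.3, this shows that the maximum length over either field is $(1+o(1))\,np/(n+p)$ as $\min(n,p)\to\infty$.

## 5. An application to multichannel filtering

The map $\mathcal X\mapsto\mathcal A*\mathcal X$ on $n\times1\times p$ arrays is a periodic filter with $n$ channels. The block circulant blurring operators in [6, Section 5] have this form. A factorization (2.1) realizes the filter in $m$ stages. Each stage filters the channels separately, and constant matrices mix them between stages. The inverse is obtained by reversing the order and inverting each piece.

Our results give the depth that such a realization requires without extra channels. For $n=p=128$, the size used in [6], a generic complex filter needs exactly $65$ stages. With $64$ stages it cannot even be approximated arbitrarily well, since $P_{64}$ lies in a proper algebraic subset.

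## 6. Conclusions and future work

We determined the dimension of the set of t-products of $m$ complex minimal tensors for all $n,p\ge2$, and with it the generic length. We also showed that the maximum length, real or complex, is asymptotic to the generic one as $n$ and $p$ grow.

Several questions remain. We found the exact maximum only over $\mathbb C$ for $p\ge n^2+2$, and we do not know whether it is always $m_0+O(1)$. The proofs pass through degenerate parameters, so they give neither a stable algorithm nor bounds on the condition numbers of the factors. It would also be interesting to find the length of an orthogonal tensor when the factors must be orthogonal as well.
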